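# Learning the coalition gain in Online Auctions with Hidden Impression Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In privacy-preserving display advertising, a coalition of $N$ bidders decides how many members to send to each second-price auction against $p$ competitors. It observes the winning value only when it wins. For i.i.d. values and unimodal rewards, Baudry et al. (2024) obtained constant problem-dependent regret and $\widetilde{\mathcal O}(\sqrt T)$ worst-case regret. We ask what happens when each impression has one of $K\ge2$ hidden types, and values are i.i.d. only given the type. For $N\le T$, we determine the minimax regret up to factors depending only on $p$. It is
$$K^{-2p}\,T^{1-\frac{p}{3p+4K-6}}\quad\text{if }2K-1\le\min(N,\log T),\qquad \frac{T}{\min(N,\log T)^{2p}}\quad\text{otherwise.}$$
Two types and one competitor thus already give $T^{4/5}$, and sublinear regret requires $2K-1$ bidders in the coalition. The second rate is also the minimax regret against an arbitrary sequence of value distributions. If the price is reported instead of the winning value, the exponent becomes $1-\frac1{4K-1}$, whatever the number of competitors. The main tool is a sharp inequality that bounds a moment of a $K$-atomic measure using only higher moments.

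## 1 Introduction

A demand-side platform (DSP) runs many ad campaigns and chooses which of them enter each auction. Entering more campaigns wins more impressions but raises the price paid. Baudry, Richard, Cherifa, Calauzènes and Perchet [5] modeled this trade-off as a structured bandit in which, for privacy reasons, the DSP decides before seeing any value. In their model all values come from one distribution, so the winning values of one arm determine the reward of every arm. This is why constant regret is possible.

However, privacy also hides the user, and some users are worth more than others to all advertisers at once. To the DSP, the market then looks like a mixture. This leads to our question: *how does the cost of learning the best number of campaigns depend on the number of hidden types of impressions?*

**Problem statement** There are $T$ second-price auctions. In auction $t$, the decision maker sends $n_t\in[N]$ bidders, where $N\ge2$, to compete with a known number $p\ge1$ of other bidders.

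**Assumption 1.** *Each auction has an unobserved type $\theta_t$, drawn i.i.d. from an unknown distribution. Given $\theta_t$, all values are i.i.d. with an unknown c.d.f. $F_{\theta_t}$ on $[0,1]$. Bids equal values, and ties are broken uniformly.*

A *market* consists of the type distribution and the c.d.f.s. Let $\mathcal M_K$ be the set of markets with at most $K$ types, with no restriction when $K=\infty$. The setting of [5] is $K=1$. With $\mathbf v_{(1)}\ge\mathbf v_{(2)}$ the two highest values, the reward and the regret are
$$r(n)=\mathbb E\big[(\mathbf v_{(1)}-\mathbf v_{(2)})\mathbb 1\{\text{the coalition wins}\}\big],\qquad \mathcal R_T=T\max_{n\in[N]}r(n)-\mathbb E\sum_{t\le T}r(n_t).$$
As in [5], the decision maker learns whether it won and, if so, observes $\mathbf v_{(1)}$. We call this *value feedback*. Under *price feedback* it observes $\mathbf v_{(2)}$ instead. We write $\mathcal R_T^\star(K)$ for the infimum over policies of $\sup_{\mathcal M_K}\mathcal R_T$ under value feedback.

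**Related works** The closest work is [5], from which we take the model and the reward formula. Hidden auction types are known in econometrics as unobserved heterogeneity [7]. That literature studies identification from several order statistics [11], and bounds obtained from winning bids [2] or from variation in the number of bidders [1]. It does not treat the number of bidders as an action with a cost.

Our analysis builds on mixture estimation. The threshold $2K-1$ is classical for binomial mixtures [13, 12]. Heinrich and Kahn [8] and Wu and Yang [15] established the rate $M^{-1/(4K-2)}$ for estimating a $K$-atomic mixing distribution from $M$ samples, and faster rates for separated clusters. We borrow their use of minimum-distance fitting, polynomial interpolation and moment matching. Those results rely on the *first* moments. Here the first $p$ moments are missing, and the target is one of them. Chebyshev polynomials are a standard way to estimate an unobserved quantity [14], and we use them too.

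Since rewards are not observed, the problem is a partial monitoring game. Finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [4]. Lattimore [9] constructed infinite games with any exponent in $[1/2,1]$. In our setting, infinitely many exponents between $2/3$ and $1$ arise from a single auction model.

Table 1: Regret in each setting, with $H=\min(N,\log T)$. In rows 2–4, $N\le T$ and the constants depend only on $p$. Rows 1 and 5 show only the dependence on $T$.

| Market | Feedback | Regret |
|---|---|---|
| $K=1$, unimodal [5] | value | $\widetilde{\mathcal O}(\sqrt T)$ |
| $K\ge2$, $2K-1\le H$ (this paper) | value | $\Theta\big(K^{-2p}T^{1-p/(3p+4K-6)}\big)$ |
| $K\ge2$, $2K-1>H$ (this paper) | value | $\Theta(T/H^{2p})$ |
| Arbitrary $F_1,\dots,F_T$ (this paper) | value | $\Theta(T/H^{2p})$ |
| $K\ge2$, $2K-1\le N$ (this paper) | price | $\Theta\big(T^{1-1/(4K-1)}\big)$ |
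| Any $K$ (standard bandit [3]) | both | $\mathcal O(\sqrt{NT})$ |

**Outline and contributions.** Section 2 reduces reward estimation to a moment problem and presents our extrapolation inequality (Theorem 1). Section 3 analyzes two algorithms, Moment-Commit and Chebyshev-Hedge (Theorems 2 and 3). Matching lower bounds (Theorem 4) then give the minimax regret (Theorem 5). Theorem 6 treats price feedback. The upper bounds do not assume unimodality, and the lower bounds hold even with it.

Unless stated otherwise, $c,C>0$ depend only on $p$ and may change from line to line. For finite $K\ge2$ we set
$$d=2K-3,\qquad \gamma_K=\frac{2p+2d}{3p+2d}=1-\frac{p}{3p+4K-6}.$$

## 2 Estimating the reward function from moments of a mixture

### 2.1 Properties of the expected reward

Let $\nu_x$ be the law of $F_\theta(x)$. It has at most $K$ atoms. For a probability measure $\nu$ on $[0,1]$, define
$$m_k(\nu)=\int u^k\,\mathrm d\nu(u),\qquad g_k(\nu)=1-k\,m_{k-1}(\nu)+(k-1)\,m_k(\nu),$$
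and let $\mu_k=\int_0^1m_k(\nu_x)\,\mathrm dx$.

**Lemma 1.** *Let $k=n+p$. Arm $n$ wins with probability $n/k$, independently of $(\mathbf v_{(1)},\mathbf v_{(2)})$. Moreover,*
$$\mathbb P(\mathbf v_{(1)}\le x)=m_k(\nu_x),\qquad \mathbb P(\mathbf v_{(2)}>x)=g_k(\nu_x),\qquad r(n)=n(\mu_{k-1}-\mu_k).$$

Lemmas 1–3 are proved in Appendix A.

The power estimate of [5] replaces $m_{k-1}$ by $m_k^{(k-1)/k}$. By Jensen's inequality, this is too large unless $\nu_x$ is a point mass. With hidden types, an arm therefore no longer reveals its own reward.

Arm $n$ does reveal $\mu_{n+p}=\mathbb E[1-\mathbf v_{(1)}]$. For $n\ge2$, the reward $r(n)$ is thus a combination of two observable means. In contrast, $r(1)$ involves $\mu_p$, which no arm measures.

### 2.2 Linear estimates

Estimating $r(n)$ from arms $n-1$ and $n$ multiplies the noise by $n$. Interpolation on a sparse grid avoids this. Let
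$$\mathcal S_L=[N]\cap\{a2^i:a\in[2L],\ i\ge0\},\qquad\text{so that }|\mathcal S_L|\le2L\log_2(2N).$$

**Lemma 2** (Arms $n\ge2$). *Let $q\ge1$ and $L\ge2q$ be integers. For each $2\le n\le N$ there are weights $(\lambda_{n,j})_{j\in\mathcal S_L}$ such that, in every market,*
$$\sum_j|\lambda_{n,j}|\le C_qL,\qquad \Big|r(n)-\sum_j\lambda_{n,j}\mu_{j+p}\Big|\le C_qL^{-q},$$
*where $C_q$ depends only on $q$.*

For arm 1 we must extrapolate, and the weights are exponentially large.

**Lemma 3** (Arm 1). *For every integer $\ell\ge1$ there is a polynomial $Q_\ell$ of degree $p(\ell-1)$ such that $Q_\ell(0)=1$ and $0\le u^pQ_\ell(u)\le\ell^{-2p}$ on $[0,1]$. The absolute values of its coefficients sum to at most $6^{p(\ell-1)}$. Consequently, writing $1-u-Q_\ell(u)=\sum_{j\ge1}\lambda_{1,j}u^j$,*
$$\Big|r(1)-\sum_j\lambda_{1,j}\mu_{j+p}\Big|\le\ell^{-2p}.$$

### 2.3 Extrapolation with $K$ types

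When there are few types, a nonlinear estimate of $\mu_p$ is much more accurate.

**Theorem 1** (Downward extrapolation of moments). *Let $\nu,\nu'$ be probability measures on $[0,1]$ with at most $K$ atoms each, where $K\ge2$, and let*
$$\eta=\max_{1\le j\le2K-1}\Big|\sqrt{m_{p+j}(\nu)}-\sqrt{m_{p+j}(\nu')}\Big|.$$
*There is $A\ge1$, depending only on $p$, such that for all $\delta\in(0,1]$,*
$$|m_p(\nu)-m_p(\nu')|\le\Big(\frac p{2K}\Big)^{2p}\delta^p+A^K\delta^{-d}\Big(\eta+\frac{\eta^2}{\delta^2}\Big).$$

For fixed $K$, taking $\delta=\eta^{1/(p+d)}$ gives an error of order $\eta^{p/(p+2K-3)}$. No separation of the atoms and no lower bound on their weights is needed.

*Proof sketch (see Appendix B for the detailed proof).* We construct a polynomial $P$ of degree at most $2K-1$, with $P(0)=1$, such that $u^pP(u)$ is almost constant on the $2K$ atoms. Large atoms are made roots of $P$, and small atoms are damped by a rescaled $Q_\ell$. This alone would give $\delta^{-(2K-1)}$ in place of $\delta^{-d}$. The remaining two powers come from the two largest atoms. If both are far from zero, making them roots is cheap. Otherwise one measure is concentrated near zero, and the square roots in $\eta$ force the moment differences to be very small. $\square$

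## 3 Bandit algorithms and minimax regret

### 3.1 Moment-Commit (`MC`) and Chebyshev-Hedge (`CH`)

`MC` fits a $K$-atomic measure separately at each level $x$, so it never has to recover the c.d.f.s $F_\theta$.

---
**Algorithm 1** Moment-Commit (`MC`)

**Input:** $K,T$. Set $q=4p$, $L=\max(2q,\lceil T^{1/(3q+4)}\rceil)$, $M'=|\mathcal S_L|L^{2q+2}$ and $M=\lceil K^{-2p-1}T^{\gamma_K}\rceil$.

1. Play each $j\in\mathcal S_L$ until it wins $M'$ times. Let $\widehat\mu_{j+p}$ be the average of $1-\mathbf v_{(1)}$ over these wins. For $n\ge2$, set $\widehat r(n)=\sum_j\lambda_{n,j}\widehat\mu_{j+p}$.
2. Play each $j\in[2K-1]$ until it wins $M$ more times. Let $\widehat m_{p+j}(x)$ be the empirical c.d.f. of these winning values.
3. For each $x$, let $\widehat\nu_x$ minimize $\max_{j}\big|\sqrt{m_{p+j}(\nu)}-\sqrt{\widehat m_{p+j}(x)}\big|$ over probability measures $\nu$ on $[0,1]$ with at most $K$ atoms. Set $\widehat r(1)=\int_0^1\big(m_p(\widehat\nu_x)-m_{p+1}(\widehat\nu_x)\big)\mathrm dx$.
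4. Play a maximizer of $\widehat r$ in all remaining rounds.

---

The minimum in step 3 exists by compactness. Only finitely many fits are needed, since empirical c.d.f.s are step functions.

`CH` uses only linear estimates and does not need to know $K$. It follows the usual scheme of exponential weights with separate exploration rounds [6, Chapter 6].

---
**Algorithm 2** Chebyshev-Hedge (`CH`)

**Input:** $T$. Set $\epsilon=T^{-1/8}$, $q=1$, $L=\lceil2T^{1/8}\rceil$ and $\ell=1+\lfloor H/(16p)\rfloor$. Take the weights of Lemmas 2 and 3, and let $G=(p+1)|\mathcal S_L|\max_{n,j}|\lambda_{n,j}|/\epsilon$.

**for** $t=1,\dots,T$ **do**

1. Set $w_t(n)\propto\exp\big(G^{-1}\sqrt{2\log(N)/T}\,\sum_{s<t}\widehat r_s(n)\big)$.
2. With probability $1-\epsilon$, play $n_t\sim w_t$ and set $\widehat r_t=0$.
3. Otherwise play a uniform $j\in\mathcal S_L$ and set, for all $n$,
$$\widehat r_t(n)=\frac{|\mathcal S_L|}{\epsilon}\,\lambda_{n,j}\,\frac{j+p}{j}\,(1-\mathbf v_{(1)})\,\mathbb 1\{\text{win}\}.$$

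---

### 3.2 Regret upper bounds

**Theorem 2** (Regret of `MC`). *There is $c_0\in(0,1]$, depending only on $p$, such that if $2\le K\le c_0\log T$ and $N\ge2K-1$, then on every market in $\mathcal M_K$,*
$$\mathcal R_T\le C\,K^{-2p}T^{\gamma_K}+C\,T^{1-\frac p{3p+1}}\log^2N.$$

**Theorem 3** (Regret of `CH`). *Let $T\ge3$ and let $F_1,\dots,F_T$ be any fixed sequence of c.d.f.s, with reward functions $r_1,\dots,r_T$. Then*
$$\max_n\mathbb E\sum_t\big(r_t(n)-r_t(n_t)\big)\le C\,TH^{-2p}+C\,T^{7/8}\log^{3/2}N.$$
*The same bound holds for $\mathcal R_T$ on every market in $\mathcal M_\infty$.*

*Proof sketch (see Appendices C.1 and C.2 for the detailed proofs).* For fixed $K$, Theorem 1 shows that `MC` estimates $r(1)$ with error $M^{-p/(2p+2d)}$, at an exploration cost of order $M$. Balancing the two gives $\gamma_K$. In `CH`, the degree of $Q_\ell$ is limited by the number of arms and by the size of its coefficients. This allows $\ell$ of order $H$, hence a bias of order $H^{-2p}$. $\square$

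### 3.3 Regret lower bounds

**Theorem 4** (Lower bounds). *Let $K\ge2$ be finite and $N,T\ge2$. The following statements hold even for markets with Bernoulli types and unimodal $r$.*

1. *$\mathcal R_T^\star(K)\ge c\,K^{-2p}T^{\gamma_K}$.*
2. *If $N\le2K-2$, then $\mathcal R_T^\star(K)\ge c\,K^{-2p}T$.*
3. *There are two markets in $\mathcal M_2$, independent of $T$, such that every policy has regret at least $c\log T$ on one of them.*

*Proof sketch (see Appendix C.3 for the detailed proof).* Lagrange weights give two $K$-atomic measures whose moments $p+1,\dots,p+2K-2$ coincide. Their $p$-th moments differ by about $(\delta/K^2)^p$. Each has one atom near $1/2$ and its other atoms in $[0,\delta]$. We position the atoms near $1/2$ so that arm 1 is optimal in one market and arm 2 in the other. Only arms $n\ge2K-1$ distinguish the markets. These arms have a constant gap and give information at most $C(20\delta)^{2(p+d)}$ per play. $\square$

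Combining the three theorems gives the main result (Appendix C.4).

**Theorem 5** (Minimax regret). *Let $K\in\{2,3,\dots,\infty\}$, $T\ge3$ and $2\le N\le T$. Up to factors depending only on $p$,*
$$\mathcal R^\star_T(K)\asymp\begin{cases}K^{-2p}\,T^{1-\frac p{3p+4K-6}}&\text{if }2K-1\le\min(N,\log T),\\[2pt] T\,\min(N,\log T)^{-2p}&\text{otherwise.}\end{cases}$$
*The second expression is also the minimax regret against fixed sequences $F_1,\dots,F_T$.*

**Discussion** A single hidden bit about the user rules out constant regret and raises the exponent from $1/2$ to $\frac{2p+2}{3p+2}$. Competition helps the learner, since $\gamma_K$ decreases in $p$, but the exponent stays above $2/3$.

Campaigns that are never worth sending can still be necessary for learning. In the markets of Theorem 4 the best choice is one or two campaigns, yet finding out which requires sending at least $2K-1$.

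The part of the exponent above $2/3$ comes entirely from evaluating arm 1. Against the best arm $n\ge2$, step 1 of `MC` with a large $q$ gives an exponent arbitrarily close to $2/3$.

**Adaptation to price feedback** For $K=1$, Remark 1 of [5] notes that prices can be used in place of winning values. With hidden types, the two kinds of feedback have different rates.

**Theorem 6** (Price feedback). *Fix $p\ge1$, a finite $K\ge2$ and $N\ge2$. Under price feedback, the minimax regret over $\mathcal M_K$ is $\Theta\big(T^{1-\frac1{4K-1}}\big)$ if $N\ge2K-1$, and $\Theta(T)$ otherwise. The constants depend on $p,K,N$, and the lower bounds hold for unimodal $r$.*

The proof is in Appendix D. Since $\frac p{3p+4K-6}\ge\frac1{4K-3}$, price feedback has the larger exponent for every $p$ whenever $N\ge2K-1$.

## 4 Conclusion

We determined the cost of hidden impression types in the coalition problem. Under value feedback, the rate is sharp jointly in $T$, $K$ and $N\le T$. The results also bear on the design of reporting systems. Reporting both the value and the price gives $\sqrt T$ regret, whereas either one alone gives an exponent above $2/3$ that tends to $1$ as $K$ grows.

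We did not optimize the dependence on $p$ or study the computational cost of the fit in `MC`. Adaptation to an unknown $K$ remains open, as does a version of Theorem 6 that is uniform in $K$ and $N$.

## A Properties of the reward and linear estimates

### A.1 Proof of Lemma 1

Values are exchangeable and ties are broken uniformly. Hence the winner is uniform given the ordered values. Given $\theta$, the c.d.f.s of $\mathbf v_{(1)}$ and $\mathbf v_{(2)}$ are $F_\theta^k$ and $kF_\theta^{k-1}-(k-1)F_\theta^k$. Averaging over $\theta$ gives the two laws. Integrating the difference of the c.d.f.s gives $\mathbb E[\mathbf v_{(1)}-\mathbf v_{(2)}]=k(\mu_{k-1}-\mu_k)$, and multiplying by $n/k$ gives $r(n)$. $\square$

### A.2 Proof of Lemma 2

By Lemma 1, it suffices to approximate $n(u^{n-1}-u^n)$ by $\sum_j\lambda_{n,j}u^j$, uniformly over $u\in(0,1]$. If $n\le2L$, the weights $n$ and $-n$ on arms $n-1$ and $n$ are exact.

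Otherwise, choose a power of two $h$ with $Lh<n\le2Lh$, and let $a=\lfloor n/h\rfloor$. The nodes $(a-i)h$, for $0\le i\le q$, belong to $\mathcal S_L$. The interval $I=[(a-q)h,(a+1)h]$ contains these nodes and $[n-1,n]$, and its left endpoint is at least $Lh/2$.

Let $P$ be the polynomial of degree at most $q$ interpolating $f(t)=u^t=e^{-st}$ at the nodes. On $I$,
$$|f^{(q+1)}(t)|=s^{q+1}e^{-st}\le\frac{(q+1)!}{t^{q+1}}\le(q+1)!\Big(\frac2{Lh}\Big)^{q+1}.$$
By Rolle's theorem, $(f-P)'$ has $q$ distinct zeros in $I$. Its $q$-th derivative is $f^{(q+1)}$, so on $I$,
$$|(f-P)'|\le\frac{|I|^q}{q!}\sup_I|f^{(q+1)}|\le\frac{C_q}{hL^{q+1}}.$$
Since $n\le2Lh$, the quantity $n(P(n-1)-P(n))$ is within $C_qL^{-q}$ of $n(u^{n-1}-u^n)$. It is a linear combination of the values of $f$ at the nodes, with weights independent of $u$. Each Lagrange basis polynomial has derivative at most $C_q/h$ in absolute value on $I$. The absolute values of the weights therefore sum to at most $C_qL$. $\square$

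### A.3 Proof of Lemma 3

Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set
$$Q_\ell(u)=\Big(\frac{1-\mathsf T_\ell(1-2u)}{2\ell^2u}\Big)^p.$$
Since $\mathsf T_\ell(1)=1$ and $\mathsf T_\ell'(1)=\ell^2$, this is a polynomial of degree $p(\ell-1)$ with $Q_\ell(0)=1$. The bound on $u^pQ_\ell$ follows from $|\mathsf T_\ell|\le1$ on $[-1,1]$.

All roots of $\mathsf T_\ell(1-2u)$ are positive, so its coefficients alternate in sign and their absolute values sum to $\mathsf T_\ell(3)\le6^\ell$. The corresponding sum for $Q_\ell$ is at most $\big((\mathsf T_\ell(3)-1)/(2\ell^2)\big)^p$. This equals $1$ for $\ell=1$ and is at most $6^{p(\ell-1)}$ for $\ell\ge2$.

Finally, $u^p(1-u)-\sum_j\lambda_{1,j}u^{j+p}=u^pQ_\ell(u)$. Integrating against $\nu_x$ and over $x$ gives the last claim. $\square$

## B Proof of Theorem 1

Write $D_k=m_k(\nu)-m_k(\nu')$. List the atoms of each measure, padding each list with zeros to length $K$. Merge the two lists, keeping repetitions, into $x_1\le\dots\le x_{2K}$. Let $b=x_{2K-1}$ and $B=\max(b,\delta)$.

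At most one entry exceeds $b$, so one of the two measures is supported on $[0,b]$. Its $k$-th moment is at most $B^k$. Hence
$$|D_k|\le2\eta B^{k/2}+\eta^2\qquad(p+1\le k\le p+2K-1).\tag{1}$$

**Lemma 4.** *There is a polynomial $P=\sum_{j=0}^{2K-1}c_ju^j$ with $c_0=1$ such that:*

*(a) the numbers $x_i^pP(x_i)$ lie in an interval of length $(p/2K)^{2p}\delta^p$;*

*(b) $|c_j|\le C^K\delta^{-\min(j,d)}B^{-(j-d)_+}$ for all $j$.*

*Proof.* Let $\rho_i=(2K/i)^2\ge1$. Since $(2K)!\ge(2K/e)^{2K}$, we have $\prod_{i\le2K}\rho_i\le e^{4K}$. Let $s$ be the largest index with $x_s\le\delta/\rho_s$, or $s=0$ if there is none.

**Case 1: $s\ge1$.** Take $\ell=\lceil s/p\rceil$, so that $\deg Q_\ell\le s-1$, and set
$$P(u)=Q_\ell(\rho_su/\delta)\prod_{i>s}(1-u/x_i).$$
This polynomial has degree at most $2K-1$ and vanishes at $x_i$ for $i>s$. The other entries lie in $[0,\delta/\rho_s]$. On that interval each linear factor belongs to $[0,1]$, because $x_i>\delta/\rho_i>\delta/\rho_s$. Lemma 3 then gives, on that interval,
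$$0\le u^pP(u)\le(\delta/\rho_s)^p\ell^{-2p}\le(p/2K)^{2p}\delta^p,$$
which proves (a).

For (b), use the submultiplicative norm $\|\sum_ja_ju^j\|=\sum_j|a_j|\delta^j$. The first factor of $P$ has norm at most $(6\rho_s)^s\le\prod_{i\le s}6\rho_i$. The factor $1-u/x_i$ has norm at most $2\rho_i$. So any product of some of these factors has norm at most $36^Ke^{4K}$. This proves (b) when $b\le\delta$.

When $b>\delta$, we have $s\le2K-2$ and
$$P=P_0\cdot(1-u/x_{2K-1})(1-u/x_{2K}),\qquad\deg P_0\le d,\qquad\|P_0\|\le C^K.$$
Thus $c_j$ is a sum of at most four terms, each bounded by $C^K\delta^{-i}b^{-(j-i)}$ for some $i\le\min(j,d)$. Since $b>\delta$, this bound is largest at $i=\min(j,d)$, which proves (b).

**Case 2: $s=0$.** Let $y_i=1/x_i$. These numbers are nonincreasing and satisfy $y_i\le\rho_i/\delta$. Write
$$\Pi(u)=\prod_i(1-y_iu)=\sum_i(-1)^ie_iu^i,\qquad \frac1{\Pi(u)}=\sum_{l\ge0}h_lu^l,$$
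where $e_i$ and $h_l$ are the elementary and complete symmetric polynomials in the $y_i$. Define $P$ by
$$h_p\,u^pP(u)=1-\Pi(u)\sum_{l<p}h_lu^l.$$
As a power series, the right side equals $\Pi(u)\sum_{l\ge p}h_lu^l$. So $P$ is a polynomial with $P(0)=1$ and degree at most $2K-1$. We have $x_i^pP(x_i)=1/h_p$ for every $i$, which proves (a).

For $l<p$,
$$h_p\ge y_1^p,\qquad h_l\le(2K)^ly_1^l,\qquad e_{p+j-l}\le4^K\,y_1^{p-l}\,y_2\cdots y_{j+1}.$$
Therefore
$$|c_j|\le\frac1{h_p}\sum_{l<p}h_le_{p+j-l}\le p(2K)^p4^K\,y_2\cdots y_{j+1}.$$
Exactly $\min(j,d)$ of the indices $2,\dots,j+1$ are at most $2K-2$, and for those we use $y_i\le\rho_i/\delta$. For the others we also have $y_i\le1/b$, hence $y_i\le\rho_i/B$. This proves (b). $\square$

We can now prove the theorem. Since $c_0=1$,
$$D_p=\int u^pP\,\mathrm d(\nu-\nu')-\sum_{j=1}^{d+2}c_jD_{p+j}.$$
By (a), the integral is at most $(p/2K)^{2p}\delta^p$ in absolute value. For $j\le d$, (1) and (b) give $|c_jD_{p+j}|\le C^K\delta^{-d}(2\eta+\eta^2)$. For $j=d+i$ with $i\in\{1,2\}$, they give
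$$|c_jD_{p+j}|\le C^K\delta^{-d}\big(2\eta B^{(p+d-i)/2}+\eta^2B^{-i}\big)\le C^K\delta^{-d}\big(2\eta+\eta^2\delta^{-2}\big),$$
because $p+d\ge2$ and $\delta\le B\le1$. Summing the $2K-1$ terms completes the proof. $\square$

## C Regret analysis under value feedback

### C.1 Proof of Theorem 2

For the analysis, let steps 1–3 run to completion even if they pass round $T$. All gaps are at most $1$, so
$$\mathcal R_T\le\mathbb E[\text{duration of steps 1 and 2}]+2T\,\mathbb E\max_n|\widehat r(n)-r(n)|.$$
By Lemma 1, each win takes at most $p+1$ rounds in expectation. The winning values of arm $j$ are i.i.d. with c.d.f. $x\mapsto m_{p+j}(\nu_x)$.

**Arms $n\ge2$.** Bounding a maximum of squares by their sum gives
$$\mathbb E\max_j|\widehat\mu_{j+p}-\mu_{j+p}|\le\sqrt{|\mathcal S_L|/M'}=L^{-q-1}.$$
By Lemma 2, $\mathbb E\max_{n\ge2}|\widehat r(n)-r(n)|\le CL^{-q}$. Step 1 lasts at most $CL^{2q+4}\log^2N$ rounds in expectation. The total contribution is at most $CT^{1-q/(3q+4)}\log^2N$, which is the second term of the theorem.

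**Arm 1.** Let $\eta_x$ be the quantity $\eta$ of Theorem 1 for the pair $(\nu_x,\widehat\nu_x)$. The average $\widehat m$ of $M$ Bernoulli variables with mean $m>0$ satisfies
$$\mathbb E\big(\sqrt{\widehat m}-\sqrt m\big)^2\le\mathbb E(\widehat m-m)^2/m\le1/M,$$
and the left side is zero if $m=0$. The measure $\nu_x$ is feasible in step 3, so the triangle inequality gives $\mathbb E\eta_x^2\le8K/M$.

Choose $A_1\ge e$, depending only on $p$, such that $3K^{3p+1}A^K\le A_1^K$ for all $K\ge2$. Set $\delta=A_1T^{-1/(3p+2d)}$. Since $3p+2d\le(3p+4)K$, we have $\delta\le1$ when $c_0=1/((3p+4)\log A_1)$. Using $p+d\ge K$,
$$(\mathbb E\eta_x^2)^{1/2}\le3K^{p+1}T^{-\gamma_K/2}=3K^{p+1}(\delta/A_1)^{p+d}\le A^{-K}K^{-2p}\delta^{p+d}\le\delta^2.$$
In particular $\mathbb E\eta_x^2/\delta^2\le(\mathbb E\eta_x^2)^{1/2}$, so Theorem 1 yields
$$\mathbb E|m_p(\widehat\nu_x)-m_p(\nu_x)|\le CK^{-2p}\delta^p\le CK^{-2p}T^{\gamma_K-1}.$$
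The error on $m_{p+1}$ is at most $2\eta_x$, whose expectation obeys the same bound. Integrating over $x$ gives $T\,\mathbb E|\widehat r(1)-r(1)|\le CK^{-2p}T^{\gamma_K}$.

Finally, step 2 lasts at most $CKM\le C(K^{-2p}T^{\gamma_K}+K)$ rounds in expectation. The term $K\le\log T$ is absorbed by the second term of the theorem. $\square$

### C.2 Proof of Theorem 3

We have $p(\ell-1)\le H/16\le\min(N,2L)$, so the weights $\lambda_{1,j}$ are supported on $\mathcal S_L$. Also $6^{p(\ell-1)}\le T^{1/8}$. All weights are thus at most $CT^{1/8}$ in absolute value, and
$$|\widehat r_t(n)|\le G\le CT^{3/8}\log N.$$

By Lemma 1, the conditional mean of $\widehat r_t(n)$ given the past is $\sum_j\lambda_{n,j}\int_0^1F_t^{j+p}$. By Lemmas 2 and 3, it is within $\beta=C/L+(16p/H)^{2p}$ of $r_t(n)$. For gains in $[-G,G]$, exponential weights with the chosen rate satisfies [6, Theorem 2.2]
$$\sum_t\widehat r_t(n)-\sum_t\langle w_t,\widehat r_t\rangle\le G\sqrt{2T\log N}\qquad\text{for all }n.$$
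The conditional expected reward in round $t$ is at least $\langle w_t,r_t\rangle-\epsilon$. Taking expectations bounds the regret by $\epsilon T+2\beta T+G\sqrt{2T\log N}$, which gives the first claim.

For a market in $\mathcal M_\infty$, apply this bound conditionally on the types, with $n$ the optimal arm of the market, and average. Since $\theta_t$ is independent of $n_t$, the average is $\mathcal R_T$. $\square$

### C.3 Proof of Theorem 4

We use the following standard two-point argument.

**Lemma 5.** *Suppose two markets, indexed by $\pm$, satisfy:*

- *$r_+(1)-r_+(2)=r_-(2)-r_-(1)=\Delta>0$;*
- *$r_\pm(2)-r_\pm(n)\ge c_1>0$ for all $n\ge3$;*
- *arms 1 and 2 have the same feedback law in both markets, and for every other arm the KL divergence from the law under $+$ to the law under $-$ is at most $\kappa$.*

*Then the sum $R$ of the two regrets of any policy satisfies $R\ge\frac{T\Delta}4e^{-\kappa R/c_1}$. In particular, $R\ge\min\big(\frac{T\Delta}{4e},\frac{c_1}\kappa\big)$.*

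*Proof.* Under $+$, arms $n\ge3$ are played at most $R/c_1$ times in expectation. The chain rule [10, Lemma 15.1] gives $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\kappa R/c_1$. Let $E$ be the event that arm 1 is played at most $T/2$ times. Then $R\ge\frac{T\Delta}2(\mathbb P_+(E)+\mathbb P_-(E^c))$. By the Bretagnolle–Huber inequality [10, Theorem 14.2], the sum of these probabilities is at least $\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$. $\square$

**Construction.** Let $0<\delta\le\delta_0\le1/20$, where $\delta_0$ will depend only on $p$. For $z\in[0.45,0.55]$, define
$$x_i=\delta(i/d)^2\quad(1\le i\le d),\qquad\tau=x_1^p\prod_{i\le d}\frac{x_i}{z-x_i},\qquad x_{d+1}=z,\qquad x_{d+2}=z'=z+\tau.$$
Then $\tau\le\delta(3\delta)^d$, so $\tau\le0.01$ and $3d\tau\le0.1$.

Let $\omega_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}$ be the Lagrange weights for evaluation at $0$ from these $2K-1$ nodes, and let $w_i=\omega_ix_i^{-p}$. The sign of $w_i$ is $(-1)^{i-1}$, so $K$ weights are positive and $K-1$ are negative. Interpolation is exact up to degree $2K-2$, so
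$$\sum_iw_ix_i^{p+j}=\mathbb 1\{j=0\}\qquad(0\le j\le2K-2).\tag{2}$$
Moreover, $\sum_iw_i$ is the value at $0$ of the interpolant of $f(u)=u^{-p}$. In Newton's form, this value is $\sum_{i\ge0}f[x_1,\dots,x_{i+1}]\prod_{j\le i}(-x_j)$. Every term is positive because $(-1)^if^{(i)}>0$. Hence $\sum_iw_i>0$.

Let $W$ be the sum of the positive weights. Let $\nu_+$ put mass $w_i/W$ on each $x_i$ with $w_i>0$. Let $\nu_-$ put mass $|w_i|/W$ on each $x_i$ with $w_i<0$, and its remaining mass on $0$. Both are probability measures with $K$ atoms.

In market $\pm$, the type is $u\sim\nu_\pm$, and each value is $0$ with probability $u$ and $1$ otherwise. Write $D_k=m_k(\nu_+)-m_k(\nu_-)$. By (2),
$$D_p=1/W,\qquad D_{p+1}=\dots=D_{p+2K-2}=0.\tag{3}$$

**Size of the weights.** For $i\le d$,
$$|\omega_i|=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\cdot\frac{zz'}{(z-x_i)(z'-x_i)}\le4.$$
Hence $\sum_{i\le d}|w_i|\le4x_1^{-p}\sum_ii^{-2p}\le7x_1^{-p}$. The choice of $\tau$ gives
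$$|w_{d+1}|=\frac{z'}{z^p}\,x_1^{-p},\qquad w_{d+2}=\frac z{(z')^p}\,x_1^{-p}\prod_{i\le d}\frac{z-x_i}{z'-x_i}.$$
The last product lies in $[1-3d\tau,1]$, so both quantities lie between $0.4\,x_1^{-p}$ and $3^px_1^{-p}$. It follows that
$$c\,(\delta/d^2)^p\le D_p\le C\,(\delta/d^2)^p,\qquad\nu_+(\{z'\})\ge c,\qquad\nu_-(\{z\})\ge c.\tag{4}$$

**Rewards.** We have $r_\pm(1)-r_\pm(2)=\int\phi\,\mathrm d\nu_\pm$, where $\phi(u)=u^p(1-u)(1-2u)$. By (3), $\int\phi\,\mathrm d(\nu_+-\nu_-)=D_p$.

The quantity $\int\phi\,\mathrm d(\nu_++\nu_-)$ is continuous in $z$. It is positive at $z=0.45$, where all atoms are below $1/2$. At $z=0.55$ it is at most $2\delta^p-c$ by (4), which is negative when $\delta_0$ is small enough. Fix a $z$ at which it vanishes. The first condition of Lemma 5 then holds with $\Delta=D_p/2\ge cK^{-2p}\delta^p$.

All atoms are at most $0.6$. For $n\ge2$ this gives $r_\pm(n+1)\le0.6\frac{n+1}n\,r_\pm(n)\le0.9\,r_\pm(n)$, so both reward functions are unimodal. Since $r_\pm(2)\ge c$ by (4), the second condition holds with $c_1$ depending only on $p$.

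**Information.** The probability of winning is the same in both markets. After a win, arm $n$ shows the value $0$ with probability $m_{p+n}(\nu_\pm)$. By (3), arms $n\le2K-2$ have identical feedback laws in the two markets.

For $n\ge2K-1$, the sum $\sum_i\omega_ix_i^n$ is the interpolation error of $u^n$ at $0$. The remainder formula and the binomial theorem give
$$\Big|\sum_i\omega_ix_i^n\Big|\le\binom n{2K-1}0.6^{\,n-2K+1}\prod_ix_i\le20^{2K-1}\,0.65^n\,\delta^d.$$
So $|D_{p+n}|\le C(20\delta)^{p+d}0.65^n$. Also $c\,0.45^n\le m_{p+n}(\nu_-)\le0.6$, and $0.65^2<0.45$. Bounding the KL divergence by the $\chi^2$ divergence, the third condition holds with $\kappa=C(20\delta)^{2(p+d)}$.

**Conclusion.** For item 1, take $\delta=\delta_0T^{-1/(3p+2d)}$. Then $T\Delta\ge cK^{-2p}T^{\gamma_K}$ and $1/\kappa\ge cT^{\gamma_K}$, and Lemma 5 applies. For item 2, take $\delta=\delta_0$. All available arms have identical feedback laws, so we may take $\kappa=0$. For item 3, take $K=2$ and $\delta=\delta_0$. Lemma 5 gives $Re^{CR}\ge cT$, hence $R\ge c\log T$. $\square$

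### C.4 Proof of Theorem 5

Since $N\le T$, the second term in Theorem 3 is at most $CTH^{-2p}$.

**Case $2K-1\le H$.** The lower bound is item 1 of Theorem 4. If $K\le c_0\log T$, use Theorem 2. Its second term is at most $C(\log T)^{-2p}T^{\gamma_2}\le CK^{-2p}T^{\gamma_K}$, because $\gamma_2=1-\frac p{3p+2}$. If $K>c_0\log T$, then $T^{1-\gamma_K}\le T^{p/K}\le e^{p/c_0}$, and Theorem 3 gives $CTH^{-2p}\le CK^{-2p}T^{\gamma_K}$.

**Case $2K-1>H$.** The upper bound is Theorem 3. If $N\le\log T$, apply item 2 of Theorem 4 with $k=\lceil N/2\rceil+1$ types. This is allowed since $k\le K$, and it gives $cTN^{-2p}$ since $k\le N$. If $N>\log T$, apply item 1 with $k=\max(2,\lceil\frac12\log T\rceil)\le K$ types. Here $k\le2\log T$ and $T^{\gamma_k}\ge e^{-2p}T$, which gives $cT(\log T)^{-2p}$.

For fixed sequences, the upper bound is Theorem 3. The lower bound follows from the case $K=\infty$ by averaging over the types, as in Appendix C.2. $\square$

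## D Proof of Theorem 6

In this appendix, constants may depend on $p,K,N$. We describe an atom $u$ by the variable $v=1-u$.

Given probability measures $\nu,\nu'$, let $D_k=m_k(\nu)-m_k(\nu')$ and
$$\Phi(v)=(\nu-\nu')\big(\{u:1-u>v\}\big),\qquad I_j=\int_0^1(1-v)^{p-1}v^j\,\Phi(v)\,\mathrm dv.$$
We have $g_k(\nu)=\int\psi_k(1-u)\,\mathrm d\nu(u)$, where $\psi_k(v)=\mathbb P(\mathrm{Bin}(k,v)\ge2)$. This function satisfies $v^2\le\psi_k(v)\le k^2v^2$ and $\psi_k'(v)=k(k-1)v(1-v)^{k-2}$. Integration by parts gives, for $k=p+n$,
$$D_p=-pI_0,\qquad g_k(\nu)-g_k(\nu')=k(k-1)\sum_{j=1}^n(-1)^{j-1}\binom{n-1}{j-1}I_j.\tag{5}$$
The second identity is an invertible triangular system in $I_1,\dots,I_N$. The definition of $g_k$ also gives
$$(k-1)D_k=kD_{k-1}+g_k(\nu)-g_k(\nu').\tag{6}$$

### D.1 Upper bound

The bound $T$ is trivial, so assume $N\ge2K-1$. Let $\nu,\nu'$ have at most $K$ atoms each, and let $\eta=\max_{n\le N}\big|\sqrt{g_{p+n}(\nu)}-\sqrt{g_{p+n}(\nu')}\big|$. We claim that for all $\delta\in(0,1]$,
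$$\max_{p\le k\le p+N}|D_k|\le C\delta+C\delta^{-(2K-2)}\big(\eta+\eta^2/\delta\big).\tag{7}$$

List the atoms in the variable $v$, padded with zeros to $2K$ entries as in Appendix B, and let $b$ be the second largest entry. One of the two measures has $g_k\le k^2b^2$. So (5) gives $|I_j|\le C(\eta b+\eta^2)$ for $1\le j\le2K-1$.

Let $t_0$ be the maximum of $\delta$ and the smallest entry. Let $t_1<\dots<t_J$ be the distinct entries above $t_0$, so that $J\le2K-1$. By counting dimensions, there is a nonzero polynomial $P$ of degree at most $J$ with
$$\int_{t_{i-1}}^{t_i}(1-v)^{p-1}P(v)\,\mathrm dv=0\qquad(1\le i\le J).$$
It has a root $\xi_i$ in each interval $(t_{i-1},t_i)$. We may therefore normalize it as $P=\prod_i(1-v/\xi_i)=\sum_jc_jv^j$.

The function $\Phi$ is constant on each $(t_{i-1},t_i)$ and vanishes beyond $t_J$. On $[0,t_0)$ we have $0\le P\le1$ and $|\Phi|\le1$, and $\Phi$ vanishes there unless $t_0=\delta$. Hence
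$$\Big|I_0+\sum_{j\ge1}c_jI_j\Big|\le\delta.$$
For $j\le2K-2$ we have $|c_j|\le C\delta^{-j}$. If $J=2K-1$, then $\xi_J>t_{J-1}=b>\delta$, so $|c_J|\le\delta^{-(2K-2)}/b$. These bounds prove (7) for $k=p$, and (6) extends it to the other values of $k$.

The algorithm collects $M$ prices from every arm. For each $x$, it fits a measure $\widehat\nu_x$ with at most $K$ atoms to the empirical frequencies of $\{\mathbf v_{(2)}>x\}$, as in step 3 of `MC` with $g_k$ in place of $m_k$. It computes all rewards from these measures by Lemma 1 and commits to the best arm.

As in Appendix C.1, $\mathbb E\eta_x^2\le4N/M$. Applying (7) with $\delta=M^{-1/(4K-2)}$ gives
$$\mathcal R_T\le CM+CTM^{-1/(4K-2)}.$$
The choice $M=\lceil T^{(4K-2)/(4K-1)}\rceil$ proves the upper bound.

### D.2 Lower bound

Let $0<\delta\le1/(8K)$. Consider step functions $\Phi$ equal to $a_i$ on $[i\delta,(i+1)\delta)$ for $1\le i\le2K-1$, and to zero elsewhere. Then
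$$I_j=\delta^{j+1}\sum_i\Gamma_{ji}(\delta)\,a_i,\qquad\Gamma_{ji}(\delta)=\int_i^{i+1}(1-\delta w)^{p-1}w^j\,\mathrm dw.$$

A nonzero step function with $J$ sign changes cannot be orthogonal, under a positive weight, to all polynomials of degree at most $J$. Indeed, one such polynomial has the same sign pattern. We use this fact twice.

First, the square matrix $\Gamma(\delta)$ with rows $0\le j\le2K-2$ is invertible for every $\delta\in[0,1/(8K)]$. By compactness, its inverse is bounded on that interval.

Second, choose $a\ne0$ with $I_1=\dots=I_{2K-2}=0$. Applied with the weight $v(1-v)^{p-1}$, the fact shows that $a$ has $2K-2$ sign changes, so its entries strictly alternate in sign. Set $a_0=a_{2K}=0$ and put mass $a_{i-1}-a_i$ at $u=1-i\delta$, for $1\le i\le2K$. These masses alternate in sign and sum to zero. After rescaling $a$, their positive and negative parts are probability measures $\nu_+,\nu_-$ with $K$ atoms each, whose associated function is $\Phi$.

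This normalization forces $\max_i|a_i|\ge1/(2K)$. The bound on $\Gamma^{-1}$ then gives $|I_0|\ge c\delta$. Swapping the two measures if necessary, $D_p\ge c\delta$.

In market $\pm$, draw the type $u\sim\nu_\pm$. Values lie in $\{0,\frac12,1\}$, with c.d.f. equal to $z$ on $[0,\frac12)$ and to $u$ on $[\frac12,1)$, where $z\in[0.45,0.55]$. This is a valid c.d.f. because $u\ge3/4$.

**Information.** For $k=n+p$, the prices $0$, $\frac12$ and $1$ have probabilities
$$1-\psi_k(1-z),\qquad\psi_k(1-z)-g_k(\nu_\pm)\ge c,\qquad g_k(\nu_\pm)\ge\delta^2.$$
By (5), the two laws coincide for $n\le2K-2$. For $j\ge2K-1$ we have $|I_j|\le C\delta^{2K}$, so for the other arms these probabilities differ by at most $C\delta^{2K}$. The $\chi^2$ bound gives $\kappa\le C\delta^{4K-2}$.

**Rewards.** By Lemma 1,
$$r_\pm(n)=\frac n2z^{k-1}(1-z)+\frac n2\big(m_{k-1}(\nu_\pm)-m_k(\nu_\pm)\big),$$
and the second term is $\mathcal O(\delta)$. By (6), $D_k=kD_p/p$ for $k\in\{p+1,p+2\}$. The values of $r(1)-r(2)$ in the two markets therefore differ by
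$$\tfrac12(D_p-3D_{p+1}+2D_{p+2})=\frac{D_p}{2p}\ge c\delta.$$
For $\delta$ at most a small constant $\delta_0$, the sum of these two values is positive at $z=0.45$ and negative at $z=0.55$. Fix a $z$ at which it vanishes. This gives $\Delta\ge c\delta$.

From $n$ to $n+1$, for $n\ge2$, the first term of $r_\pm$ is multiplied by at most $0.825$. For small $\delta_0$, the functions $r_\pm$ thus decrease on $\{2,\dots,N\}$ by at least a constant at each step. They are unimodal, and all conditions of Lemma 5 hold.

Taking $\delta=\delta_0T^{-1/(4K-1)}$ gives regret at least $cT^{1-1/(4K-1)}$. If $N\le2K-2$, we may take $\kappa=0$ and $\delta=\delta_0$, which gives regret at least $cT$. $\square$
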